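# Polynomial or exponential: the convergence rate of the sum-of-squares hierarchy for every polynomial on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the sum-of-squares hierarchy converges for a *given* polynomial $p$ on the unit sphere, with no assumption on its maximizers. We prove a dichotomy. If $p_{\max}-p$ is a sum of squares of smooth functions, the error at level $\ell$ is exponentially small. Otherwise the error is $\ell^{-\alpha+o(1)}$, where the exponent $\alpha$ is given by a local formula and is bounded in terms of the degree and the dimension. No intermediate rate is possible. We show that every rational $\alpha\ge4$ occurs, and that convergence can be exactly exponential, or faster, without being finite. The dichotomy holds for matrix-valued polynomials, and hence for the DPS hierarchy in quantum information. The gap between polynomial and exponential rates also holds for Lasserre's hierarchy on Archimedean feasible sets that are the closure of their interior.

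## 1 Introduction

Let $p\in\mathbb R[x]$ be a polynomial in $d\ge 2$ variables, not necessarily homogeneous, and consider
$$p_{\max}=\max_{x\in S^{d-1}}p(x).$$
Special cases include tensor norms and the stable set problem, and the Best Separable State problem is a matrix-valued version. The standard way to bound $p_{\max}$ from above is the sum-of-squares hierarchy [Las01, Par00]. This paper is about its rate of convergence on each individual instance.

### 1.1 Sum-of-squares hierarchy

A polynomial is *$\ell$-sos* if it coincides on $S^{d-1}$ with a sum of squares of polynomials of degree at most $\ell$. The hierarchy is
$$p_\ell=\min\{\gamma:\ \gamma-p\text{ is $\ell$-sos}\}.$$

Two kinds of results on the error $p_\ell-p_{\max}$ are known. The first concerns the worst case. Reznick [Rez95] and Doherty and Wehner [DW12] obtained the rate $O(1/\ell)$, and Fang and Fawzi [FF21] improved it to $O(1/\ell^2)$. The bound $O(1/\ell^4)$ was recently established in [BGH+26, Theorem 2.19]. That work also gives examples on the cube with errors of exact order $\ell^{-4}$ and $\ell^{-6}$; see also [ZG26].

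The second kind concerns well-behaved maximizers. Convergence is finite under second-order optimality conditions [Nie14], and Bach and Rudi [BR23] give explicit exponential bounds on the torus under such conditions.

These results do not say what the rate is for a given $p$, whether it has a well-defined exponent, or exactly when it is exponential. Our first theorem answers these questions.

**Theorem 1.** *Let $p$ be a polynomial of degree at most $n$ in $d$ variables.*

*(i) If $p_{\max}-p$ is a finite sum of squares of $C^\infty$ functions on $S^{d-1}$, then there is $c>0$ such that $p_\ell-p_{\max}\le e^{-c\ell}$ for all large $\ell$.*

*(ii) Otherwise there is a real number $\alpha>0$ such that*
$$p_\ell-p_{\max}=\ell^{-\alpha+o(1)}.$$
*Moreover $\alpha\le\mathsf A$, where $\mathsf A$ depends only on $n$ and $d$.*

So rates such as $e^{-\sqrt\ell}$ or $\ell^{-\log\ell}$ never occur, and the error cannot oscillate between two different powers of $\ell$. The worst-case bound quoted above gives $\alpha\ge4$. The next theorem shows that there is real variety on both sides of the gap.

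**Theorem 2.** *In (ii) and (iii), $c$ and $C$ are positive constants and $\ell$ is large.*

*(i) For every rational $\alpha\ge4$ there is a polynomial on $S^5$ with $p_\ell-p_{\max}=\ell^{-\alpha+o(1)}$.*

*(ii) There is a quartic on $S^3$ with $e^{-C\ell}\le p_\ell-p_{\max}\le e^{-c\ell}$.*

*(iii) There is a polynomial on $S^{12}$ with $0<p_\ell-p_{\max}\le\ell^{-c\ell}$.*

The dimension in (ii) is the smallest possible, since convergence on $S^2$ is always finite [Sch06].

### 1.2 Matrix-valued polynomials

As in [FF21], we work with polynomials $F$ whose values are real symmetric $r\times r$ matrices. A *sum of squares* is an expression $UU^{\mathsf T}$, where $U$ has $r$ rows and finitely many columns. It is $\ell$-sos if $U$ is a polynomial of degree at most $\ell$. For $F\succeq0$ on the sphere, put
$$\varepsilon_\ell(F)=\min\{\varepsilon\ge0:\ F+\varepsilon I\text{ is $\ell$-sos on }S^{d-1}\}.$$
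For $F=p_{\max}-p$ this equals $p_\ell-p_{\max}$.

For $a\in S^{d-1}$, identify $a^\perp$ isometrically with $\mathbb R^{d-1}$ and set
$$F_a(y)=F\big(y+\sqrt{1-|y|^2}\,a\big).$$
We also regard $F_a$ as a power series in $y$, and write $\mathfrak m$ for the ideal of series without constant term. Let $\Sigma_k$ be the cone of all $V(y)V(y)^{\mathsf T}$ with $V$ a polynomial of degree at most $k$. For $0<\delta\le1/2$ define the *local defect*
$$\Delta_k(\delta)=\sup_{a\in S^{d-1}}\ \min_{H\in\Sigma_k}\ \max_{|y|\le\delta}\|F_a(y)-H(y)\|, \tag{1}$$
where $\|\cdot\|$ is the spectral norm.

The function $\Delta_k$ is semialgebraic. Hence $\Delta_k(\delta)\sim c_k\delta^{\alpha_k}$ as $\delta\to0$, with $c_k>0$ and $\alpha_k$ rational, unless it vanishes near $0$, in which case we set $\alpha_k=\infty$. Clearly $1\le\alpha_0\le\alpha_1\le\cdots$.

**Theorem 3.** *Given $n,d,r$ there are integers $k_0$ and $\mathsf A$ such that, for every $F$ of size $r$ and degree at most $n$ with $F\succeq0$ on $S^{d-1}$, the following are equivalent.*

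*(a) $\varepsilon_\ell(F)\le e^{-c\ell}$ for some $c>0$ and all large $\ell$.*

*(b) $\varepsilon_\ell(F)\le\ell^{-\mathsf A}$ for infinitely many $\ell$.*

*(c) For every $a$, the series $F_a$ is a sum of squares modulo $\mathfrak m^{k_0}$.*

*(d) For every $a$, the series $F_a$ is a sum of squares of formal power series.*

*(e) $F=UU^{\mathsf T}$ for a $C^\infty$ matrix function $U$ on $S^{d-1}$.*

*If these conditions fail, then $\varepsilon_\ell(F)=\ell^{-\alpha+o(1)}$ with $\alpha=\lim_k\alpha_k\le\mathsf A$. More precisely, whenever $\alpha_k<k+1$,*
$$\alpha_k\le\alpha\le\frac{(k+1)\,\alpha_k}{k+1-\alpha_k}. \tag{2}$$

Theorem 1 is the case $r=1$. We note three further consequences.

- By (c), the instances of a given degree and size that converge exponentially form a semialgebraic set.
- If $p$ has finitely many maximizers, convergence is either finite or of order $\ell^{-\alpha+o(1)}$. Indeed, a nonnegative polynomial on the sphere with finitely many zeros is a sum of squares as soon as (d) holds, by Scheiderer's local-global theorem [Sch03, Corollary 3.17].
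- Convergence is exponential if, at each maximizer, either the Hessian of $p$ on the sphere has corank at most $2$, or the nearby maximizers form a manifold whose dimension equals the corank. To see this, use the analytic splitting lemma to write $p_{\max}-p=y_1^2+\dots+y_s^2+g$, where $g\ge0$ depends on the remaining coordinates. In the first case $g$ is a nonnegative analytic germ in at most two variables, hence a sum of squares [BR75]. In the second case $g=0$.

### 1.3 General constraints

Let $g_0=1$ and $g_1,\dots,g_m\in\mathbb R[x]$ be nonzero polynomials, and suppose $S=\{x\in\mathbb R^d:g_i(x)\ge0\ \forall i\}$ is nonempty. We make the usual *Archimedean* assumption: $R-|x|^2=\sum_i\sigma_ig_i$ for some $R>0$ and sums of squares $\sigma_i$. If $f$ has minimum $0$ on $S$, the error of Lasserre's hierarchy is
$$\varepsilon_\ell(f;g)=\inf\Big\{\varepsilon\ge0:\ f+\varepsilon=\sum_i\sigma_ig_i,\ \ \sigma_i\text{ sums of squares},\ \deg\sigma_i\le2\ell\Big\}.$$
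A *formal certificate* at $a$ is an identity $f=\sum_i\sigma_ig_i$ in which the $\sigma_i$ are sums of squares in $\mathbb R[[x-a]]$.

**Theorem 4.** *(i) If $f$ has a formal certificate at each of its zeros in $S$, then $\varepsilon_\ell(f;g)\le e^{-c\ell}$ for some $c>0$ and all large $\ell$.*

*(ii) If it does not, and $S$ is the closure of its interior, then $\varepsilon_\ell(f;g)\ge\ell^{-C}$ for some $C$ and all large $\ell$.*

No constraint qualification is assumed.

### 1.4 The Best Separable State problem in quantum information theory

For a Hermitian matrix $M$ on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, let $h_{\rm Sep}(M)$ be the maximum of $(u\otimes v)^\dagger M(u\otimes v)$ over unit vectors $u,v$. Let $h_{{\rm DPS}_\ell}(M)$ be its relaxation by symmetric extensions with positive partial transposes [DPS04]. The difference is $O(\ell^{-2})$ [NOP09].

Write $(u\otimes v)^\dagger M(u\otimes v)=\tilde u^{\mathsf T}P_M(\tilde v)\tilde u$ in real coordinates, and put $F_M=h_{\rm Sep}(M)I-P_M$. The duality theorem of Fang and Fawzi [FF21, Section 4] gives
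$$h_{{\rm DPS}_\ell}(M)-h_{\rm Sep}(M)=\varepsilon_\ell(F_M)\qquad\text{on }S^{2d_B-1}.$$
Theorem 3 therefore yields the following.

**Theorem 5.** *If $F_M=UU^{\mathsf T}$ with $U$ smooth on the sphere, then $h_{{\rm DPS}_\ell}(M)-h_{\rm Sep}(M)\le e^{-c\ell}$ for some $c>0$ and all large $\ell$. Otherwise this difference is $\ell^{-\alpha+o(1)}$, where $\alpha\ge2$ is bounded in terms of $d_A$ and $d_B$.*

### 1.5 Overview of proof

A certificate of degree $\ell$ has Taylor coefficients of size polynomial in $\ell$. If $F_a$ is not a sum of squares modulo some $\mathfrak m^k$, semialgebraic geometry then forces the error to be at least a negative power of $\ell$. Taylor obstructions of this type appear in [Sch00, ZG26], and the use of derivative bounds to prove degree lower bounds goes back to Stengle [Ste96].

The main step treats the opposite case. We show that a series which is a sum of squares to every finite order is a *finite* sum of squares. For a bounded number of squares this would follow from Artin approximation. However, no such bound is available in three or more variables [CDLR82]. We instead consider the module of all vectors that can take part in a certificate to every order, and show that $F_a$ has a positive definite Gram matrix on its generators. This is close in spirit to the use of order units in ideals in [BSS12].

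Artin's theorem then provides convergent local certificates. We glue their Taylor polynomials with a partition of unity made of sums of squares, and remove the remainder by the kernel method of [FF21]. Gluing local certificates is also the approach of [BR23].

For the exponent, the same gluing at scale $1/\ell$ bounds $\varepsilon_\ell$ by the local defect. Taylor expansion at a slightly smaller scale gives the reverse bound.

**Organization.** Section 2 collects the tools. Sections 3, 4 and 5 prove Theorems 3, 2 and 4, respectively. Appendix A contains the elementary estimates on polynomials.

## 2 Background

We write $\theta(x,a)$ for geodesic distance, $da$ for the uniform probability measure on the sphere, and $\|P\|_\infty$ for the maximum of $\|P(x)\|$ on the sphere. The letters $c,C$ denote positive constants that may change from line to line. The cone $\Sigma_k$ and the cone of $\ell$-sos functions are closed. Both are parametrized by positive semidefinite Gram matrices.

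**Kernels.** A *kernel of degree $L$* is a function $K(x,a)=q(\langle x,a\rangle)^2$ with $\deg q\le L$ and $\int K(x,a)\,da=1$. By the Funk–Hecke formula, the operator
$$(KP)(x)=\int K(x,a)P(a)\,da$$
preserves the space of polynomial functions of degree at most $m$. If $P\succeq0$ on the sphere, then $KP$ is $L$-sos.

For a finite Borel partition $(\Omega_j)$ of the sphere, the functions
$$w_j(x)=\int_{\Omega_j}K(x,a)\,da \tag{3}$$
are $L$-sos and sum to $1$.

**Lemma 6.** *Let $P$ be a matrix polynomial of any shape and of degree at most $m$, with $m\ge1$. The constants below depend only on $d$ and on their subscripts.*

*(i) $\|P(x)-P(a)\|\le m\,\theta(x,a)\|P\|_\infty$, and $\|\partial^\beta P_a(y)\|\le C_\beta m^{|\beta|}\|P\|_\infty$ for $|y|\le1/2$.*

*(ii) For $0<\delta\le1/2$, $\ \|P(x)\|\le C_m(1+\theta(x,a)/\delta)^{2m}\max_{|y|\le\delta}\|P_a(y)\|$.*

*(iii) For all integers $b,N\ge1$ there is a kernel of degree at most $C_bN$ with*
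$$\int K(x,a)(1+N\theta(x,a))^b\,da\le C_b.$$

The proof is in Appendix A. The next lemma is the argument of [FF21], arranged so that the bound is linear in the degree.

**Lemma 7.** *Let $P$ be a symmetric matrix polynomial of degree at most $m$, with $m\ge1$. Suppose $P\succeq\eta\|P\|_\infty I$ on the sphere, where $0<\eta\le1$. Then $P$ is $\lceil Cm/\eta\rceil$-sos, with $C$ depending only on $d$.*

*Proof.* Take the kernel of Lemma 6(iii) with $b=1$. By Lemma 6(i), the operator $K-\mathrm{id}$ has norm at most $C_1m/N$ on symmetric matrix polynomials of degree at most $m$, with the norm $\|\cdot\|_\infty$. For $N=\lceil2C_1m/\eta\rceil$ this is at most $\eta/2$. So $K$ is invertible on that space and $\|K^{-1}-\mathrm{id}\|\le\eta$. Hence $K^{-1}P\succeq0$, and $P=K(K^{-1}P)$ is $C_1N$-sos. ∎

Apply the lemma to $F-H+2\|F-H\|_\infty I$, with $\eta=1/3$. For an integer $C$ depending only on $d$, we obtain
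$$H\text{ is $L$-sos and }\deg F\le2L\quad\Longrightarrow\quad\varepsilon_{CL}(F)\le2\|F-H\|_\infty. \tag{4}$$

**Power series.** Let $E'\subset E$ be finitely generated modules over a formal power series ring with coefficients in a field. Krull's theorem says that $\bigcap_j(E'+\mathfrak m^jE)=E'$. The Artin–Rees lemma gives $E'\cap\mathfrak m^jE\subset\mathfrak mE'$ for large $j$. We also use the following theorem.

**Theorem 8** (Artin [Art69, Theorem 6.1]). *Consider a system $\Phi(y,Y)=0$ of real polynomial equations. There is an integer $\beta$, depending only on the numbers of variables and equations and on their degrees, with the following property. If power series $\bar Y(y)$ solve the system modulo $\mathfrak m^\beta$, then it has an exact solution $Y(y)$ in algebraic power series with $Y(0)=\bar Y(0)$.*

Real algebraic power series converge near $0$. For this fact, quantifier elimination and the asymptotics of semialgebraic functions, see [BCR98].

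## 3 Proof of Theorem 3

**Sums of squares to every order.** We state the key proposition in enough generality to cover Theorem 4 as well.

**Proposition 9.** *Let $\mathbf R$ be a real closed field and $\mathcal O=\mathbf R[[y_1,\dots,y_e]]$. Let $\mu$ be an $\mathcal O$-linear map from the symmetric $r\times r$ matrices over $\mathcal O$ to a finitely generated $\mathcal O$-module $E$. Let $\mathcal C$ be the set of finite sums $\sum_i\mu(v_iv_i^{\mathsf T})$ with $v_i\in\mathcal O^r$. If $F\in\mathcal C+\mathfrak m^kE$ for every $k$, then $F\in\mathcal C$.*

*Proof.* Put $\mathcal C_k=\mathcal C+\mathfrak m^kE$, which is a convex cone over $\mathbf R$, and
$$J_k=\{v\in\mathcal O^r:\ F-t\mu(vv^{\mathsf T})\in\mathcal C_k\text{ for some }t\in\mathbf R,\ t>0\}.$$

*Step 1: $J_k$ is a submodule.* It contains $0$ by hypothesis. If $v_1,\dots,v_s\in J_k$, then averaging gives
$$F-t\sum_i\mu(v_iv_i^{\mathsf T})\in\mathcal C_k\quad\text{for some }t>0. \tag{5}$$
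Closure under addition now follows from
$$2vv^{\mathsf T}+2ww^{\mathsf T}=(v+w)(v+w)^{\mathsf T}+(v-w)(v-w)^{\mathsf T}.$$
For $h\in\mathcal O$ put $\lambda=1+h(0)^2$. The series $\lambda-h^2$ has constant term $1$, so it is a square $b^2$. Then $\lambda vv^{\mathsf T}=(hv)(hv)^{\mathsf T}+(bv)(bv)^{\mathsf T}$, so $v\in J_k$ implies $hv\in J_k$.

*Step 2: the limit module.* The $J_k$ decrease; let $J=\bigcap_kJ_k$. We claim that for each $j$,
$$J_k\subset J+\mathfrak m^j\mathcal O^r\quad\text{for all large }k. \tag{6}$$
This is Chevalley's lemma, and we recall its proof. The images of the $J_k$ in the finite-dimensional space $\mathcal O^r/\mathfrak m^j\mathcal O^r$ stabilize to a subspace $W_j$. The maps $W_{j+1}\to W_j$ are onto. By completeness, each element of $W_j$ therefore lifts to a vector that lies in $J_k+\mathfrak m^i\mathcal O^r$ for all $k$ and $i$. By Krull's theorem this vector is in $J$.

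*Step 3: a positive definite Gram matrix.* Let the columns of a matrix $V$ be a finite set of generators of $J$. Fix $j\ge1$ and take $k\ge j$ as in (6). By (5),
$$F\equiv t\mu(VV^{\mathsf T})+\sum_i\mu(w_iw_i^{\mathsf T})\pmod{\mathfrak m^kE}$$
for some $t>0$ and vectors $w_i$. This congruence itself shows that each $w_i$ belongs to $J_k$. By (6), $w_i\equiv Vb_i$ modulo $\mathfrak m^j$ for some vectors $b_i$. Thus
$$F\equiv\mu(V\Gamma_jV^{\mathsf T})\pmod{\mathfrak m^jE},\qquad\Gamma_j=tI+\sum_ib_ib_i^{\mathsf T},$$
and $\Gamma_j(0)$ is positive definite.

Let $E'$ be the submodule of all $\mu(V\Gamma V^{\mathsf T})$ with $\Gamma$ symmetric. Since $j$ is arbitrary, Krull's theorem gives $F\in E'$. For large $j$, the Artin–Rees lemma then gives $F-\mu(V\Gamma_jV^{\mathsf T})\in\mathfrak mE'$. Hence $F=\mu(V\Gamma V^{\mathsf T})$ with $\Gamma(0)=\Gamma_j(0)\succ0$.

Such a matrix has a Cholesky factorization $\Gamma=LL^{\mathsf T}$ over $\mathcal O$, because every pivot has positive constant term. So $F=\mu((VL)(VL)^{\mathsf T})\in\mathcal C$. ∎

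**Proposition 10.** *There is $k_0=k_0(n,d,r)$ with the following property. If $F$ has size $r$ and degree at most $n$, and $F_a$ is a sum of squares modulo $\mathfrak m^{k_0}$, then $F_a=UU^{\mathsf T}$ for a matrix $U$ of convergent power series.*

*Proof.* After a rotation, $a$ is the last basis vector. Suppose that for each $j$ there is a polynomial $F^{(j)}$ such that $F_a^{(j)}$ is a sum of squares modulo $\mathfrak m^j$ but has no convergent factorization. Let $\mathbf R$ be an ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on the indices $j$. It is a real closed field, and the sequence $F^{(j)}$ defines a polynomial $F^*$ over $\mathbf R$ of size $r$ and degree at most $n$.

For fixed $k$, being a sum of squares modulo $\mathfrak m^k$ means that a positive semidefinite Gram matrix of a fixed size exists. This is a first-order condition on the coefficients. By Łoś's theorem, $F_a^*$ satisfies it for every $k$. Proposition 9, with $\mu$ the identity, gives $F^*_a=UU^{\mathsf T}$ over $\mathbf R[[y]]$, where $U$ has some finite number $s$ of columns.

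Consider the system
$$z^2=1-|y|^2,\qquad F(y,z)=UU^{\mathsf T}$$
in the unknowns $z$ and $U$, with $U$ of size $r\times s$. The integer $\beta$ of Theorem 8 can be chosen independently of the coefficients of $F$. Solvability modulo $\mathfrak m^\beta$ with $z(0)=1$ is again a first-order condition. It holds for $F^*$, hence for some $F^{(j)}$. Theorem 8 gives a convergent factorization of $F^{(j)}_a$, a contradiction. ∎

This use of ultraproducts to obtain uniform bounds follows [BDLD79].

**Gluing local certificates.**

**Proposition 11.** *If every $F_a$ is a sum of squares of convergent power series, then $\varepsilon_\ell(F)\le e^{-c\ell}$ for all large $\ell$.*

*Proof.* Write $F_a=U_aU_a^{\mathsf T}$. Let $V$ be the Taylor polynomial of $U_a$ of degree $k$, and put $H_{a,k}=VV^{\mathsf T}$. The coordinate $y$ is the orthogonal projection of $x$ on $a^\perp$, so $H_{a,k}$ is a $k$-sos polynomial in $x$. By Cauchy's estimates there are $\delta_a,C_a>0$ such that
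$$\|F(x)-H_{a,k}(x)\|\le\begin{cases}C_a2^{-k}&\text{if }\theta(x,a)\le2\delta_a,\\ C_a^{k+1}&\text{for all }x\in S^{d-1}.\end{cases}$$

Cover the sphere by finitely many caps with centres $a_j$ and radii $\delta_{a_j}$. Choose a Borel partition with $\Omega_j$ contained in the $j$th cap, and let $\delta$ be the smallest radius.

Take the kernel $K=c_N\cos^{4N}(\theta/2)$, which has degree $N$. Integrating over $\theta\le\delta/2$ shows that $c_N\le C\cos^{-4N}(\delta/4)$. Hence $K\le Ce^{-cN}$ for $\theta\ge\delta$. The weights (3) therefore satisfy $w_j(x)\le Ce^{-cN}$ whenever $\theta(x,a_j)>2\delta_{a_j}$.

The polynomial $H=\sum_jw_jH_{a_j,k}$ is $(N+k)$-sos. Since $\sum_jw_j=1$,
$$\|F-H\|_\infty\le C2^{-k}+C^{k+1}e^{-cN}.$$
Take $k=\lfloor\kappa N\rfloor$ with $\kappa>0$ small. Both terms are then exponentially small in $N$, and (4) finishes the proof. ∎

**An obstruction of finite order.**

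**Proposition 12.** *For each $k$ there is $D=D(k,d,r)$ with the following property. If some $F_a$ is not a sum of squares modulo $\mathfrak m^k$, then $\varepsilon_\ell(F)\ge c\,\ell^{-2kD}$ for some $c>0$ and all large $\ell$.*

*Proof.* For a block matrix $\Gamma=(\Gamma_{\beta\gamma})_{|\beta|,|\gamma|<k}$ with $r\times r$ blocks, put $H_\Gamma=\sum\Gamma_{\beta\gamma}y^{\beta+\gamma}$. Let $|\cdot|_k$ denote the largest norm of a Taylor coefficient of order less than $k$. Define
$$e(R)=\min\{|F_a-H_\Gamma|_k:\ \Gamma\succeq0,\ \operatorname{Tr}\Gamma\le R\}.$$
This function is bounded, and it is positive by compactness.

We apply quantifier elimination, treating the Taylor coefficients of $F_a$ as parameters. The graph of $e$ is then described by sign conditions on polynomials whose number and degrees depend only on $k,d,r$. The graph has empty interior. It therefore lies in the zero set of a nonzero polynomial $\Phi(R,e)$ of degree at most some $D(k,d,r)$.

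Since $e>0$, we may divide $\Phi$ by a power of $e$ and assume $\Phi(R,0)\not\equiv0$. For large $R$,
$$c\le|\Phi(R,0)|=|\Phi(R,0)-\Phi(R,e(R))|\le CR^De(R). \tag{7}$$

Now suppose $F+\varepsilon I=UU^{\mathsf T}$ on the sphere, with $\deg U\le\ell$ and $\varepsilon\le1$. Then $\|U\|_\infty\le C$. By Lemma 6(i), the Taylor coefficients $V_\beta$ of $U_a$ of order less than $k$ have norm at most $C\ell^k$. The matrix with blocks $\Gamma_{\beta\gamma}=V_\beta V_\gamma^{\mathsf T}$ is positive semidefinite and has trace at most $C\ell^{2k}$. It satisfies $H_\Gamma\equiv F_a+\varepsilon I$ modulo $\mathfrak m^k$. Thus $\varepsilon\ge e(C\ell^{2k})$, and (7) gives the claim. ∎

**The exponent.** We now compare the error with the local defect (1).

**Proposition 13.** *Fix $F$ and $k$. There is $C$ such that, for all large $\ell$ and all $0<\delta\le1/(2\ell)$,*
$$\Delta_k(\delta)-C(\ell\delta)^{k+1}\ \le\ \varepsilon_\ell(F)\ \le\ C\,\Delta_k(C/\ell).$$

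*Proof.* For the upper bound, let $N\ge2$ and $m=\max(n,2k,1)$. Partition the sphere into finitely many Borel sets $\Omega_j$, each within distance $1/N$ of a point $a_j$. Choose $H_j\in\Sigma_k$ attaining the minimum in (1) at $a_j$ for the radius $1/N$, and view it as a polynomial in $x$. By Lemma 6(ii), for every $x$ and every $a\in\Omega_j$,
$$\|F(x)-H_j(x)\|\le C\Delta_k(1/N)\,(1+N\theta(x,a))^{2m}.$$
Form the weights (3) from the kernel of Lemma 6(iii) with $b=2m$. Then $H=\sum_jw_jH_j$ is $CN$-sos, and
$$\|F(x)-H(x)\|\le\sum_j\int_{\Omega_j}K(x,a)\|F(x)-H_j(x)\|\,da\le C\Delta_k(1/N).$$
Now apply (4), with $N$ a small multiple of $\ell$. In particular $\varepsilon_\ell(F)\to0$.

For the lower bound, write $F+\varepsilon_\ell(F)I=UU^{\mathsf T}$ with $\deg U\le\ell$, so that $\|U\|_\infty\le C$. Fix $a$ and let $V$ be the Taylor polynomial of $U_a$ of degree $k$. By Lemma 6(i), $\|U_a-V\|\le C(\ell\delta)^{k+1}$ for $|y|\le\delta$. On this ball,
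$$\|F_a-VV^{\mathsf T}\|\le\varepsilon_\ell(F)+C(\ell\delta)^{k+1},$$
uniformly in $a$. ∎

**End of the proof.** Take $k_0$ from Proposition 10 and set $\mathsf A=2k_0D(k_0,d,r)+1$.

The implications (a)⇒(b) and (e)⇒(d)⇒(c) are immediate, and (b)⇒(c) is Proposition 12. If (c) holds, Proposition 10 gives an analytic factorization near every point. Proposition 11 then gives (a). Multiplying finitely many of these local factors by smooth cutoffs $\chi_j$ with $\sum_j\chi_j^2=1$ gives (e).

Suppose the conditions fail. Then $\varepsilon_\ell(F)>\ell^{-\mathsf A}$ for all large $\ell$. The upper bound of Proposition 13 shows that $\alpha_k\le\mathsf A$ for every $k$, and that $\varepsilon_\ell(F)=O(\ell^{-\alpha_k})$.

If $\alpha_k<k+1$, take any $t>(k+1)/(k+1-\alpha_k)$ and put $\delta=\ell^{-t}$. Then $(\ell\delta)^{k+1}=o(\delta^{\alpha_k})$, so the lower bound gives $\varepsilon_\ell(F)\ge c\,\ell^{-t\alpha_k}$. Therefore
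$$\alpha_k\le\liminf_{\ell\to\infty}\frac{-\log\varepsilon_\ell(F)}{\log\ell}\le\limsup_{\ell\to\infty}\frac{-\log\varepsilon_\ell(F)}{\log\ell}\le\frac{(k+1)\alpha_k}{k+1-\alpha_k}.$$
As $k\to\infty$, both ends tend to $\alpha=\lim_k\alpha_k$. This proves the asymptotic formula and (2). ∎

## 4 Proof of Theorem 2

In each case we construct a polynomial $f$ with minimum $0$ on the sphere and take $p=-f$.

**Rational exponents.** Let $Q(z)$ be a positive definite quartic form in four variables that is not a sum of squares. One may take the Choi–Lam form [CL77] plus a small multiple of $|z|^4$. Regard $Q$ as a polynomial in the first four coordinates on $S^{d-1}$, where $d\ge5$. We first check that its exponent is $4$.

At the last basis vector we have $Q_a(y)=Q(y_1,\dots,y_4)$, which lies outside the closed cone $\Sigma_k$. By homogeneity $\Delta_k(\delta)\ge c_k\delta^4$, so $\alpha_k\le4$ for all $k$.

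Conversely, fix $a$ and let $\rho$ be the norm of its first four coordinates. If $\rho\le4\delta$, then $H=0$ has error $O(\delta^4)$. Otherwise, on $|y|\le\delta$, the function $G=\sqrt{Q_a}$ is $O(\rho^2)$ and its fourth derivatives are $O(\rho^{-2})$. Its cubic Taylor polynomial $V$ satisfies $|G-V|\le C\delta^4\rho^{-2}$, and so $|G^2-V^2|\le C\delta^4$. Hence $\alpha_3\ge4$, and the last display of Section 3, which uses only Proposition 13, gives $\varepsilon_\ell(Q)=\ell^{-4+o(1)}$.

For integers $i\ge0$ and $j\ge1$, consider
$$f=t^{2i}\big(Q(z)+t^{2j}\big),\qquad(z,t,x_6)\in S^5.$$
Let $e$ be the value of $\varepsilon_\ell(Q)$ on $S^5$. Then
$$f+e^{1+i/j}=t^{2i}(Q+e)+\big[t^{2i}(t^{2j}-e)+e^{1+i/j}\big].$$
The bracket is a nonnegative univariate polynomial, hence a sum of squares. So $\varepsilon_{\ell+i}(f)\le e^{1+i/j}$ for large $\ell$.

Let $e'$ be the value of $\varepsilon_\ell(Q)$ on $S^4$. Restrict a certificate for $f+\varepsilon_\ell(f)$ to a slice on which $t^{2j}=e'/4$, and rescale the slice to $S^4$. For large $\ell$ this gives
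$$t^{2j}+t^{-2i}\varepsilon_\ell(f)\ge(1-t^2)^2e'\ge e'/2.$$
Thus $\varepsilon_\ell(f)\ge(e'/4)^{1+i/j}$. The exponent of $f$ is $4(1+i/j)$, which proves (i).

**An exactly exponential rate.** The obstruction here sits at a non-real point, where $f$ fails to lie in the square of the ideal of its real zeros. This mechanism is due to Benoist [Ben22].

On $S^3$ put $(u,v,w)=(2+3x_1,\,2+3x_2,\,2+3x_3)$ and
$$f=u^2v^2+v^2w^2+w^2u^2+uvw.$$
The function $\tau=u+v+w$ satisfies $\tau\ge6-3\sqrt3>1/2$, and
$$f=\Big(1-\frac1{2\tau}\Big)(u^2v^2+v^2w^2+w^2u^2)+\frac1{2\tau}(uv+vw+wu)^2.$$
So $f$ is a sum of squares of smooth functions, and Theorem 1 gives the upper bound. The zeros of $f$ form three disjoint circles of radius $1/3$, on each of which two of $u,v,w$ vanish.

Suppose $f+\varepsilon=G\cdot G$ on $S^3$, where $G$ is a real vector polynomial of degree at most $\ell$ and $\varepsilon\le1$. A vector-valued trigonometric polynomial $T$ of degree at most $\ell$ satisfies
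$$|T(\zeta)|\le e^{\ell|\operatorname{Im}\zeta|}\max_{\mathbb R}|T|\qquad(\zeta\in\mathbb C). \tag{8}$$
Every point of the complex quadric $\sum x_i^2=1$ has the form $a\cosh t+\mathrm i\,b\sinh t$ with $a,b$ real and orthonormal, so it lies on a complexified great circle. The identity $f+\varepsilon=G\cdot G$, with the bilinear product, therefore holds on the whole quadric. By (8), $|G|\le C^\ell$ on any fixed compact part of it.

Consider the point $x^*=(-\tfrac23,-\tfrac23,-\tfrac23,\tfrac{\mathrm i}{\sqrt3})$. Since $x_4^*\neq0$, the functions $u,v,w$ are holomorphic coordinates on the quadric, centred at $x^*$. The three coordinate axes lie on the complexifications of the three circles. On the real circles $|G|=\sqrt\varepsilon$, so (8) gives $|G|\le C^\ell\sqrt\varepsilon$ on the axes near $x^*$.

By Cauchy's estimates, $G,G_u,G_v,G_w$ have norm at most $C^\ell\sqrt\varepsilon$ at $x^*$, and the derivatives of orders two and three have norm at most $C^\ell$. At $x^*$ we get
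$$1=f_{uvw}=2\,\big|G\cdot G_{uvw}+G_u\cdot G_{vw}+G_v\cdot G_{uw}+G_w\cdot G_{uv}\big|\le C^\ell\sqrt\varepsilon.$$
This proves (ii).

**Faster than exponential, but not finite.** Use coordinates $x_1,\dots,x_5,u,z_0,\dots,z_6$ on $S^{12}$. Put
$$s=x_1x_2x_3x_4,\qquad h=\tfrac1{32}-s,\qquad(g_0,\dots,g_5)=(1,x_1,x_2,x_3,x_4,-s).$$
Let $Q_k=z_k^2-g_kz_0^2$ for $1\le k\le4$, let $Q_5=z_5^2+z_6^2-g_5z_0^2$, and define
$$f=hu^2z_6^2+\sum_{k=1}^5(u^4+Q_k^2).$$

*Upper bound.* For arbitrary $\lambda_1,\dots,\lambda_5$ we have the identity
$$\begin{aligned}f={}&\sum_{k=1}^5\Big[\frac{2-\lambda_k}4(u^2+Q_k)^2+\frac{2+\lambda_k}4(u^2-Q_k)^2\Big]\\&+u^2\Big[\sum_{k=1}^5\lambda_kz_k^2+(\lambda_5+h)z_6^2-\Big(\sum_{k=1}^5\lambda_kg_k\Big)z_0^2\Big].\end{aligned} \tag{9}$$
Let $N$ be large, and set $M=\lfloor\sqrt N\rfloor$, $\eta=M^{-1/2}$ and $\kappa=2^{-11}$. Define two polynomials on $[-1,1]$ by binomial tail probabilities:
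$$\chi(t)=\Pr\big[\mathrm{Bin}(M,\tfrac{1-t}2)>M/2\big],\qquad\psi(t)=\Pr\big[\mathrm{Bin}(N,t^2)\ge\kappa N\big].$$
Take $\lambda_k=\psi(s)\chi(x_k)$ for $k\le4$, and $\lambda_5=\psi(s)$.

We use the following consequence of the Markov–Lukács theorem. A univariate polynomial of degree $O(N)$ that is nonnegative on $[-1,1]$ becomes $O(N)$-sos on the sphere when evaluated at $x_k$ or at $s$. This is because $1-x_k^2$ and $1-s^2$ are sums of squares there.

Thus each $\lambda_k$ is $O(N)$-sos. So is $2\pm\lambda_k$, by Lemma 7, since $0\le\lambda_k\le1$. So is $\lambda_5+h$, because $\psi\to1$ uniformly on $[\frac1{32},1]$ as $N\to\infty$.

The remaining coefficient in (9) is $\psi(s)\rho$, where $\rho=s-\sum_{k\le4}x_k\chi(x_k)$. Hoeffding's inequality gives
$$|t\chi(t)+\max(-t,0)|\le|t|e^{-Mt^2/2}\le\eta.$$
If $s<0$, then some $x_k$ is negative, and $|x_k|\ge2|s|$ on the sphere. So in all cases $\rho\ge|s|-4\eta\ge s^2-4\eta$. By Lemma 7, $\rho-s^2+5\eta$ is $O(M/\eta)$-sos, hence $O(N)$-sos.

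Put $\varepsilon=2^N(5\eta)^{\kappa N}$. Since $\psi(t)\le2^N|t|^{2\kappa N}$, the polynomial $\psi(t)(t^2-5\eta)+\varepsilon$ is nonnegative on $[-1,1]$. Therefore
$$\psi(s)\rho+\varepsilon=\psi(s)(\rho-s^2+5\eta)+\big[\psi(s)(s^2-5\eta)+\varepsilon\big]$$
is $O(N)$-sos. By (9), so is $f+\varepsilon u^2z_0^2$. So is $f+\varepsilon$, since $1-u^2z_0^2$ is a sum of squares on the sphere. As $\varepsilon\le N^{-cN}$, we conclude that $f\ge0$ and $\varepsilon_\ell(f)\le\ell^{-c\ell}$. The minimum $0$ is attained on $Y=\{u=0,\,z=0\}\cong S^4$.

*No exact certificate.* Let $B$ be the ring of polynomial functions on $Y$. It embeds in $\mathbb R[[x_1,\dots,x_4]]$ by Taylor expansion at $x_5=1$. In a graded monomial order, the lowest monomial of a nonzero sum of squares has even exponents. This gives the following fact, of a type familiar from the theory of quadratic modules [JP01].

(∗) *If $\sum_\beta\pm x^\beta\sigma_\beta=0$ in $B$, the $\sigma_\beta$ are sums of squares, and the $\beta\in\mathbb N^4$ are distinct modulo $2$, then every $\sigma_\beta$ is zero.*

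Suppose $f$ is a sum of squares on $S^{12}$. It vanishes to order four along $Y$, so the squared polynomials vanish to order two. Taking leading terms along $Y$ writes $f$ as a sum of squares of quadratic forms in $(u,z)$ with coefficients in $B$. Average this identity over the sign changes of $u,z_0,\dots,z_6$. With $Z_i=z_i^2$ we obtain
$$f=u^2\sum_i\sigma_iZ_i+\sum_{i<j}\sigma_{ij}Z_iZ_j+\sum_\nu\big(b_\nu u^2+L_\nu(Z)\big)^2,$$
where $\sigma_i,\sigma_{ij}$ are sums of squares in $B$, $b_\nu\in B$, and the $L_\nu$ are linear forms over $B$. The coefficients of $u^0$ and $u^2$ give two identities in $B[Z]$:
$$\sum_kQ_k^2=\sum_{i<j}\sigma_{ij}Z_iZ_j+\sum_\nu L_\nu^2,\qquad hZ_6=\sum_i\sigma_iZ_i+2\sum_\nu b_\nu L_\nu. \tag{10}$$

Substitute $Z'=(g_0,\dots,g_4,g_5,0)$ and $Z''=(g_0,\dots,g_4,0,g_5)$. All the $Q_k$ vanish at both points. The sixteen signed monomials $1$ and $g_ig_j$ $(0\le i<j\le5)$ have distinct exponents modulo $2$. By (∗), the first identity in (10) forces $L_\nu(Z')=L_\nu(Z'')=0$ for all $\nu$.

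The second identity at $Z'$ now reads $\sum_{i\le5}\sigma_ig_i=0$, so $\sigma_0=\dots=\sigma_5=0$ by (∗). At $Z''$ it then reads $hg_5=\sigma_6g_5$, so $h=\sigma_6$. But $h=-\frac1{32}$ at $(\frac12,\frac12,\frac12,\frac12,0)\in Y$, a contradiction. Hence $\varepsilon_\ell(f)>0$ for all $\ell$, which proves (iii). ∎

## 5 Proof of Theorem 4

After scaling, we may take $R=1$ in the Archimedean assumption.

**Part (i).** A formal certificate exists at every $a\in\mathbb R^d$. At the zeros of $f$ in $S$ this is the hypothesis. If $f(a)>0$, then $f$ is a square at $a$. If $g_i(a)<0$, write $f=(f-Cg_i)+Cg_i$ with $C$ so large that the first term is positive at $a$. By Theorem 8, all these certificates can be taken convergent.

We repeat the proof of Proposition 11 in $\mathbb R^d$. Cover $\{|a|\le2\}$ by finitely many balls such that, on the double of the $j$th ball, the truncated local certificate $H_{j,k}$ is within $C2^{-k}$ of $f$. Here $H_{j,k}$ is obtained by replacing each squared series by its Taylor polynomial of degree $k$. On the unit ball, $|f-H_{j,k}|\le C^{k+1}$.

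For a subordinate Borel partition $(\Omega_j)$ of $\{|a|\le2\}$, define with Lebesgue measure
$$w_j(x)=c_N\int_{\Omega_j}\Big(1-\frac{|x-a|^2}{16}\Big)^{2N}da,\qquad c_N^{-1}=\int_{|b|\le1}\Big(1-\frac{|b|^2}{16}\Big)^{2N}db.$$
These are sums of squares of degree at most $4N$. On the unit ball, $\sum_jw_j=1+O(e^{-cN})$, and $w_j=O(e^{-cN})$ outside the $j$th doubled ball. With $k=\lfloor\kappa N\rfloor$ and $\kappa$ small, the remainder $P=f-\sum_jw_jH_{j,k}$ has degree $O(N)$ and satisfies $|P|\le\varepsilon:=Ce^{-cN}$ on the unit ball.

By Lemma 7, $P+2\varepsilon$ is $O(N)$-sos on $S^d\subset\mathbb R^{d+1}$. Reduce each squared polynomial to the form $q_0(x)+x_{d+1}q_1(x)$ and average over the sign of $x_{d+1}$. This gives
$$P+2\varepsilon=\sigma+(1-|x|^2)\sigma',$$
with sums of squares $\sigma,\sigma'$ of degree $O(N)$. Substituting the Archimedean identity for $1-|x|^2$ yields a certificate of degree $O(N)$ for $f+2\varepsilon$.

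**Part (ii).** Let $a\in S$ be a point with no formal certificate. Apply Proposition 9 with $\mu(\Gamma)=\sum_i\Gamma_{ii}g_i$. It gives $k$ such that there is no certificate at $a$ modulo $\mathfrak m^k$.

We use the Markov inequality of Pawłucki and Pleśniak [PP86]. If a compact semialgebraic set $S$ is the closure of its interior, there are $C,\kappa$ such that every polynomial $q$ satisfies
$$\max_S|\nabla q|\le C(\deg q)^\kappa\max_S|q|.$$

Suppose $f+\varepsilon=\sum_ig_i|U_i|^2$, where the $U_i$ are vector polynomials of degree at most $\ell$ and $\varepsilon\le1$. On $S$ we have $|g_iU_i|^2\le g_i(f+1)\le C$. Apply the Markov inequality repeatedly to the inner products of $g_iU_i$ with unit vectors. It shows that the Taylor coefficients of $g_iU_i$ at $a$, up to any fixed order, are $\ell^{O(1)}$.

Let $\nu_i$ be the order of vanishing of $g_i$ at $a$. Multiplication by $g_i$ is an injective linear map from series modulo $\mathfrak m^k$ to series modulo $\mathfrak m^{k+\nu_i}$. Hence the Taylor coefficients of $U_i$ of order less than $k$ are also $\ell^{O(1)}$.

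Define $e(R)$ as in Proposition 12, now minimizing $|f-\sum_ig_iH_{\Gamma_i}|_k$ over $\Gamma_i\succeq0$ with $\sum_i\operatorname{Tr}\Gamma_i\le R$. This function is positive, bounded and semialgebraic, so it satisfies (7) for some $D$. Therefore $\varepsilon\ge e(\ell^{O(1)})\ge\ell^{-C}$ for large $\ell$. ∎

## 6 Conclusions

For a fixed polynomial on the sphere, the sum-of-squares hierarchy converges either at least exponentially or with a well-defined polynomial exponent. Taylor expansions of bounded order decide between the two cases, and the exponent is determined by the local problems (1). The same holds for every instance of the DPS hierarchy.

Our proof gives no explicit values for $k_0$, $\mathsf A$ or the constant in the exponential rate. We also leave open whether $\alpha$ is always rational, and whether an exponent exists in the setting of Theorem 4(ii).

## Appendix A: Proof of Lemma 6

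By pairing $P$ with unit vectors on both sides, it suffices to treat scalar $P$.

(i) On each orbit of a plane rotation, $P$ is a trigonometric polynomial of degree at most $m$. Bernstein's inequality gives the first claim. It also gives $\|L_iP\|_\infty\le m\|P\|_\infty$ for the rotation fields $L_i=x_d\partial_i-x_i\partial_d$, which do not raise the degree. When $a$ is the last basis vector, $\partial/\partial y_i=x_d^{-1}L_i$. So $\partial^\beta$ is a combination of products of at most $|\beta|$ fields $L_i$, with coefficients bounded on $|y|\le1/2$.

(ii) Parametrize a great circle through $a$ and $x$ by the angle $\theta$ from $a$, and put $t=\tan(\theta/2)$. Then $P=q(t)/(1+t^2)^m$ with $\deg q\le2m$. Let $B=\max_{|y|\le\delta}|P_a(y)|$. We have $|q|\le2^mB$ for $|t|\le\delta/2$, so $|q(t)|\le C_mB(1+|t|/\delta)^{2m}$ for all $t$. The claim follows from $|t|/\sqrt{1+t^2}\le|\theta|$, and by continuity at $x=-a$.

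(iii) Choose an integer $j$ with $4j\ge b+d$, and let $K$ be proportional to the Jackson kernel
$$J(\theta)=\Big(\frac{\sin(N\theta/2)}{\sin(\theta/2)}\Big)^{4j}.$$
This is the square of a polynomial of degree $j(N-1)$ in $\cos\theta$. We have $J\ge cN^{4j}$ for $\theta\le1/N$, so $\int J\,da\ge cN^{4j-d+1}$. We also have $J\le CN^{4j}(1+N\theta)^{-4j}$ on $[0,\pi]$, so
$$\int J\,(1+N\theta)^b\,da\le CN^{4j}\int_0^\infty(1+N\theta)^{b-4j}\theta^{d-2}\,d\theta\le CN^{4j-d+1}.$$
Dividing the two estimates proves the claim. ∎
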